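# Regret without Exploration in Online Recommendation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online recommendation when no item may be shown twice to the same user, and ask whether such a system needs to explore at all. The greedy rule gives each user the best-rated item she has not yet received. Without the no-repetition constraint, this rule has linear regret. We show that with the constraint it can be order-optimal, because the most active users run out of good items and test new ones for everybody else.

For statistically identical users, we characterize the arrival processes on which greedy learns and those on which it is optimal. When users make i.i.d. numbers of requests, it learns if and only if that number is unbounded. It is order-optimal if and only if the integrated tail of that number satisfies a doubling condition, as Pareto laws do.

We also measure regret against perfect items, drawn from a reservoir with a polynomial tail. The optimal regret is then an $\ell_p$ norm of the users' request counts, for every arrival sequence. Greedy attains it above an explicit critical exponent of user activity and misses it polynomially below.

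## 1 Introduction

Ariu, Ryu, Yun and Proutière [2] split the regret of a recommendation system into components. One of them comes from the *no-repetition* constraint. If the most active user makes $\bar n$ requests, at least $\bar n$ untested items must be tried, and each costs a constant. Their algorithms pay this price and also run exploration phases and sequential tests.

A platform may instead rank items by their ratings and let each user take the best one she has not seen. We call this rule Greedy. It also describes myopic users who read public reviews. Bandit theory predicts that it fails, since everybody settles on the first acceptable option [4]. Under the no-repetition constraint, however, an active user cannot settle. This paper asks: when does the exploration forced by the constraint make all other exploration unnecessary?

The answer depends on how unequal the users' activities are. We therefore keep the item models of [2] for statistically identical users, and replace uniform arrivals by an arbitrary sequence of $T$ requests from $m$ users.

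(i) For clustered items, and for unclustered items with satisficing regret, the optimal regret is of order $\bar n$. The regret of Greedy is governed by a quantity $H_{k,c}$. Its main term counts the requests of users who are, at that time, at least $c$ times as active as the $k$-th most active user. Every instance has an upper bound of this form, and every $H_{k,c}$ is a lower bound for some instance. Both bounds hold for all arrival sequences.

(ii) This gives exact criteria. Under the uniform arrivals of [2], with $T\ge m$, Greedy has sublinear regret exactly when $T=o(m\log m)$, and it is never order-optimal. Under a Zipf law with any positive exponent, it is order-optimal after an explicit warm-up. When successive users make i.i.d. numbers $N$ of requests, it has sublinear regret if and only if $N$ is unbounded. It is order-optimal if and only if $\mathbb E(N-x)_+=O(\mathbb E(N-2x)_+)$.

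(iii) Suppose that a fraction of order $g^\beta$ of the items is liked with probability at least $1-g$, and that every dislike counts as regret. Let $\mathbf N$ be the vector of request counts. The optimal regret is of order $\|\mathbf N\|_{1+1/\beta}$. For users with arbitrary fixed rates, we find the long-run regret of Greedy up to a logarithmic factor. For Zipf and Pareto activity, we find it up to constants, and there is a transition at the exponent $\beta/(\beta+1)$. For example, with uniform item qualities and Pareto activity, Greedy is order-optimal when the Pareto index is below 2 and polynomially suboptimal when it is above 2.

These results hold when items are ranked by posterior mean. They also hold for the score likes/(ratings + 1), which uses no knowledge of the model or the horizon.

The difficulty is that Greedy couples all items and users, and an item abandoned by one user can be revived by another. We use a pathwise property: no user can move past an item that has never been disliked. Such items travel from the more active users to the less active ones. They yield both the upper and the lower bounds. All proofs are in the appendix.

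## 2 Related Work

The no-repetition constraint has been analyzed for clustered users and items [2, 9, 12, 14], and for adversarial arrivals with deterministic ratings [15]. These papers design algorithms that explore on purpose. The lower bound of order $\bar n$ and the use of sequential tests to attain it are from [2].

Greedy agents are known to fail in ordinary bandit problems [4], and failures persist when each self-interested agent controls a short episode [3]. One remedy is to control what the agents see [10, 13]. The ladder of Section 5.2 resembles the layered disclosure policies of [10], but it arises under full disclosure.

Greedy behavior is also known to succeed when contexts or tastes are diverse [1, 5, 11], or when many arms are each pulled once at the start [6]. In our positive results tastes are identical and no pull is imposed. The criterion of unbounded activity parallels the criterion of unbounded private beliefs in observational learning [17].

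When each user makes a single request, the setting of (iii) is the infinitely many-armed bandit of [7, 8]. Our Longest-Run algorithm adapts the run-based strategies of [7]. To our knowledge, neither the regret of Greedy under the no-repetition constraint nor the $\ell_p$ formula was known.

## 3 Models and Preliminaries

Items are indexed by $1,2,\dots$. Their success rates $\rho_i$ are i.i.d. with a non-degenerate law $\zeta$ on $[0,1]$. We write $\rho^*$ for the largest point of its support. In round $t\le T$, user $u_t$ arrives and is given an item $i_t$ that she has not received before. She likes it with probability $\rho_{i_t}$.

Equivalently, item $i$ carries an infinite sequence of Bernoulli($\rho_i$) ratings, and its $j$-th recipient reports the $j$-th one. An item is *opened* when it is first recommended. The catalogue is unlimited, but Greedy opens only $O(\bar n)$ items on average.

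The arrival sequence is independent of the items. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend on the instance and on parameters declared fixed. These constants never depend on $m$, $T$ or the arrival sequence.

### 3.1 Problem structures and regrets

For a target $\theta$, the regret of an algorithm $\pi$ is $R^\pi=\sum_{t\le T}\mathbb E(\theta-\rho_{i_t})_+$. We denote by $R^*$ its infimum over algorithms that know $\zeta$ and the arrival sequence. The first two models are those of [2].

**Model A. Clustered items.** The law $\zeta$ has finite support, and $\theta=\rho^*$.

**Model B. Unclustered items, satisficing regret.** The law $\zeta$ has no atoms, and $\theta=\mu_{1-\varepsilon}$ is its $(1-\varepsilon)$-quantile, with $0<\varepsilon<1$.

**Model B′. Unclustered items, full regret.** Here $\theta=\rho^*=1$. The gap $\Delta=1-\rho$ satisfies $F(g):=\mathbb P(\Delta\le g)\asymp g^\beta$ on $(0,1]$ for some $\beta>0$. This covers all Beta laws. We set $p=1+1/\beta$.

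### 3.2 Greedy recommendations

An item with $j$ ratings, of which $y$ are likes, has a score $s(j,y)$. We consider the *posterior score* and the *average score*:
$$s(j,y)=\frac{\mathbb E[\rho^{y+1}(1-\rho)^{j-y}]}{\mathbb E[\rho^{y}(1-\rho)^{j-y}]},\qquad s(j,y)=\frac{y}{j+1}.$$
Greedy recommends the feasible item with the highest score, and breaks ties by smallest index. Unopened items compete with score $s(0,0)$. We denote its regret by $R^G$. Results hold for both scores unless stated otherwise.

Write $s_j=s(j,j)$. Both scores satisfy
$$s(j',y)\le s_j\quad\text{whenever } j'\le j. \tag{1}$$
For the posterior score, this holds because the likelihood ratio $\rho^{j-y}(1-\rho)^{y-j'}$ is non-decreasing in $\rho$.

### 3.3 Preliminaries: user arrival processes

Let $N_u(t)$ be the number of requests of user $u$ in rounds $1,\dots,t$. Let $M_k(t)$ be the $k$-th largest of these numbers, or 0 if there are fewer than $k$ users. Put $\nu_t=N_{u_t}(t)$ and $\bar n=\mathbb E M_1(T)$. For $k\ge1$ and $c\in(0,1]$, define
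$$H_{k,c}=\sum_{t=1}^T\Big(\mathbf 1\{\nu_t\ge cM_k(t)\}+e^{-cM_k(t)}\Big).$$
The indicator equals one whenever $M_1$ increases, so $H_{k,c}\ge M_1(T)$. For a family of arrival processes indexed by $m\to\infty$, consider two conditions:

**(C)** $\ \mathbb EH_{k,c}=o(\mathbb ET)$ for all fixed $k,c$.

**(O)** $\ \mathbb EH_{k,c}=O(\bar n)$ for all fixed $k,c$.

We use two arrival models as examples.

- With *persistent users*, the $u_t$ are i.i.d. with probabilities $w_1\ge\dots\ge w_m>0$. Zipf arrivals with exponent $\gamma$ have $w_u\propto u^{-\gamma}$. Uniform arrivals are the case $\gamma=0$.
- With *sessions*, users $1,\dots,m$ come one after another. Their numbers of requests are i.i.d. copies of a fixed integer random variable $N\ge1$ with finite mean.

**Lemma 1.**

(i) *For uniform arrivals with $T\ge m$, (C) holds if and only if $T=o(m\log m)$, and (O) never holds.*

(ii) *For Zipf arrivals with fixed $\gamma>0$ and $T\ge w_1^{-2}$, (O) holds.*

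(iii) *For sessions, (C) holds if and only if $N$ is unbounded. Condition (O) holds if and only if, for some constant $C$,*
$$\mathbb E(N-x)_+\le C\,\mathbb E(N-2x)_+\quad\text{for all }x\ge0. \tag{2}$$

## 4 Regret Lower Bounds

For each model we give one bound for all algorithms and one for Greedy. The proofs are in Appendices C, D and E.

### 4.1 Clustered items and satisficing regret

**Theorem 1.** *In Models A and B, $R^*\ge\bar n\,\mathbb E(\theta-\rho)_+$.*

*Next, let $\zeta$ be any law without atoms, with $\rho^*=1$ if the average score is used. For all $k$ and $c$, there is $\varepsilon_0>0$ such that, in Model B with $\varepsilon\le\varepsilon_0$ and for every arrival sequence,*
$$R^G\ge\tfrac15(\mu_{1-\varepsilon}-\mu_{1-2\varepsilon})\,H_{k,c}.$$

If repetitions were allowed, the system would behave as if all $T$ users were distinct. Then $H_{1,1}\ge T$, and the regret would be linear whatever the arrivals. The positive results of Section 5 are therefore due to the no-repetition constraint.

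### 4.2 Unclustered items and full regret

Let $\mathbf N=(N_1,N_2,\dots)$ list the final request counts in non-increasing order. For a positive non-increasing vector $x$, define
$$\Gamma(x)=\sum_u x_u\,\max_{i\le u}\ \frac1i\Big(\frac{x_u}{x_i}\Big)^{1/\beta}.$$

**Theorem 2.** *In Model B′, for every arrival sequence, $R^*\gtrsim\|\mathbf N\|_p$ and $R^G\gtrsim\Gamma(\mathbf N)$.*

The maximum in $\Gamma$ describes a bottleneck. On average, users of rank $i$ or beyond stay within the first $O(i^\beta N_i)$ items. In particular, one very active user is not enough. If all the other users are equally active, the term $i=2$ shows that they lose a constant per request.

### 4.3 Clustered users

If users belong to known clusters, one can compute scores from the ratings of the user's own cluster. Our theorems then apply to each cluster separately. Using all the ratings can be much worse.

**Proposition 1.** *Fix $\gamma\in(0,1)$. There is a model with three item clusters and two known clusters of $m$ users, each with Zipf arrivals of exponent $\gamma$, with the following properties. Greedy with within-cluster scores has $\limsup_T R/T\lesssim m^{\gamma-1}$. Recommending the item with the highest posterior mean given all ratings has $\liminf_T R/T\ge1/10$.*

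In this model, the more active cluster supplies the other with so many acceptable items that its members are no longer forced to explore.

## 5 Algorithms

The proofs for this section are in Appendices F and G.

### 5.1 Clustered items and satisficing regret

**Theorem 3.** *For every instance of Model A or B, there exist $k$ and $c$ such that, for every arrival sequence,*
$$R^G\lesssim H_{k,c}\qquad\text{and}\qquad R^*\lesssim\bar n .$$

We say that Greedy *learns* on a family of arrival processes if $R^G=o(\mathbb ET)$ in every instance of Models A and B. It is *order-optimal* if $R^G=O(R^*)$ in every such instance. Theorems 1 and 3 immediately give our main characterization.

**Corollary 1.** *Greedy learns if and only if (C) holds. It is order-optimal if and only if (O) holds.*

Lemma 1 then yields the following table.

| Arrivals | Learns | Order-optimal |
|---|---|---|
| Uniform, $T=\Omega(m\log m)$ | no | no |
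| Uniform, $m\le T=o(m\log m)$ | yes | no |
| Zipf, $0<\gamma<1$, $T\ge w_1^{-2}\asymp m^{2-2\gamma}$ | yes | yes |
| Sessions, bounded $N$ | no | no |
| Sessions, geometric or lognormal tail | yes | no |
| Sessions, Pareto tail | yes | yes |

### 5.2 Unclustered items and full regret

We first describe an algorithm that attains the optimal order on every arrival sequence.

**The Longest-Run algorithm (LR).** LR uses only the first $n=\lceil\|\mathbf N\|_p\rceil$ items, and breaks ties by smallest index.

(a) If some feasible item has no dislike, LR recommends it.

(b) Otherwise, LR recommends the feasible item that had the most likes before its first dislike.

To state the guarantee for Greedy, let $D>0$ and let $J$ be a power of two. A *$(D,J)$-ladder before round $t$* is a sequence of disjoint intervals $I_1,I_2,I_4,\dots,I_J$ of $\{1,\dots,t-1\}$, in this order. We require that, during $I_j$, at least $j$ users each make at least $Dj^{-\beta}$ requests. Set
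$$g_t=\min\Big\{1,\ \inf\Big(\frac1J+\Big(\frac{\nu_t}{D}\Big)^{1/\beta}\Big)\Big\},$$
where the infimum is over all ladders before round $t$.

**Theorem 4.** *In Model B′, for every arrival sequence,*
$$R^{\mathrm{LR}}\lesssim\|\mathbf N\|_p\qquad\text{and}\qquad R^G\lesssim\bar n+\sum_{t\le T}g_t .$$

Hence $R^*\asymp\|\mathbf N\|_p$. This formula interpolates between the cost $\bar n$ of the no-repetition constraint and the rate $T^{\beta/(\beta+1)}$ of infinitely many-armed bandits.

**Corollary 2.** *Consider Model B′.*

(i) *For persistent users and all $T$ large enough (depending on $w$),*
$$R^*\asymp T\|w\|_p,\qquad T\,\Gamma(w)\lesssim R^G\lesssim T(\log 2m)^{1/\beta}\,\Gamma(w).$$

(ii) *For Zipf arrivals with fixed $\gamma\ge0$ and all $T$ large enough,*
$$\frac{R^G}{R^*}\asymp\Big(\sum_{u\le m}u^{-\gamma p}\Big)^{1/(\beta+1)}.$$
*This ratio is bounded in $m$ if and only if $\gamma>\beta/(\beta+1)$.*

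(iii) *For sessions with $\mathbb P(N\ge x)\asymp x^{-1/\gamma}$ for $x\ge1$, where $0<\gamma<1$ and $\gamma\neq\beta/(\beta+1)$,*
$$R^*\asymp m^{\max\{\gamma,\ \beta/(\beta+1)\}},\qquad R^G\asymp m^{\max\{\gamma,\ 1-\gamma/\beta\}}.$$

Above the critical exponent, the users carry out a multi-stage tournament without any coordination. Many items receive a few ratings from the most active users, and the survivors are tested further by larger groups of less active users.

## 6 Conclusion

The regret caused by the no-repetition constraint also buys information. We have determined when this information is enough: the answer depends on the upper tail of user activity, and uniform arrivals are an unfavorable case.

Several questions remain. We have not optimized the dependence of the constants on the instance. Corollary 2(i) leaves a logarithmic gap for general rates, and our rates for the full regret assume $\rho^*=1$. Proposition 1 shows that a criterion for pooled ratings from heterogeneous users must depend on tastes as well as activity.

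## Broader Impact

Under Greedy, the most active users bear much of the cost of exploration. Proposition 1 also shows that sharing ratings across groups can leave a less active group with persistently worse recommendations.

## A Preliminaries: Proof of Lemma 1

**Uniform arrivals.** We use two facts from [16]: $\bar n=o(\log m)$ if $T=o(m\log m)$, and $\bar n=O(T/m)$ if $T=\Omega(m\log m)$.

Suppose first that $T=o(m\log m)$. Fix $\eta,C>0$, and let $t\ge\eta T$ and $r=\lceil CT/m\rceil$. Then
$$\mathbb P(N_u(t)\ge r)\ge\Big(\frac{t}{rm}\Big)^r\Big(1-\frac1m\Big)^t=e^{-O(T/m)}=m^{-o(1)}.$$
These events are negatively correlated across users. Chebyshev's inequality therefore gives $M_k(t)\ge r$ with probability $1-o(1)$.

Since $\mathbb E\nu_t\le2T/m$, round $t$ contributes at most $2/(cC)+e^{-cC}+o(1)$ to $\mathbb EH_{k,c}$. As $\eta$ and $C$ are arbitrary, (C) holds. By Jensen's inequality, $\mathbb EH_{1,1}\ge Te^{-\bar n}\ge m^{1-o(1)}$, so (O) fails.

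Otherwise $T=\Omega(m\log m)$ along a subsequence. There, $M_1(T)\le2\bar n=O(T/m)$ with probability at least $1/2$. For $t\ge T/2$, we have $\nu_t\ge T/(4m)$ with probability $1-o(1)$. Thus $\mathbb EH_{1,c}=\Omega(T)$ for small $c$, and both conditions fail.

**Zipf arrivals.** Chernoff's bound, applied to users $1,\dots,k$, gives $\mathbb P(M_k(t)<tw_k/2)\le ke^{-tw_k/8}$. If $w_u\le cw_k/8$, then
$$\mathbb P(\nu_t\ge ctw_k/2\mid u_t=u)\le e^{1+2tw_u-ctw_k/2}\le e^{1-ctw_k/4}.$$
Summing over $t$,
$$\mathbb EH_{k,c}\le T\sum_u w_u\mathbf 1\{w_u>cw_k/8\}+O(1/w_k).$$
The sum has at most $k(8/c)^{1/\gamma}$ non-zero terms. So the bound is $O(Tw_1+1/w_1)=O(Tw_1)$, while $\bar n\ge Tw_1$.

**Sessions.** If $N\le N_0$ always, then $H_{1,1/N_0}\ge T$ and both conditions fail. Assume from now on that $N$ is unbounded.

Let $I(x)=\mathbb E(N-x)_+$ and let $L_u$ be the length of session $u$. Let $K_u$ be the $k$-th largest of $L_1,\dots,L_{u-1}$, or 0 if $u\le k$. During session $u$ we have $M_k(t)\ge K_u$. Since $L\,\mathbf 1\{L\ge y\}\le2(L-y/2)_+$,
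$$\mathbb EH_{k,c}\le\sum_{u\le m}\mathbb E\big[2I(cK_u/2)+I(0)e^{-cK_u}\big].$$
As $K_u\to\infty$ almost surely, this is $o(m)$, which proves (C).

Under (2), $I(cx/2)\lesssim I(x)$. Also, $I$ decays at most polynomially, so $e^{-cx}\lesssim I(x)$. Hence
$$\mathbb EH_{k,c}\lesssim\sum_u\mathbb EI(K_u)=\mathbb E\sum_u(L_u-K_u)_+\le k\bar n .$$
The last step holds because the sum telescopes to the total length of the $k$ longest sessions. This proves (O).

If (2) fails, then $I(x/2)/I(x)\to\infty$ along some sequence $x\to\infty$. Take $m=\lceil x/I(x)\rceil$, so that $\bar n\le x+mI(x)\le3x$ for large $x$. With $k=1$, each $K_u$ is at most $6x$ with probability at least $1/2$. In that case, every request of session $u$ with $\nu_t\ge x/2$ satisfies $\nu_t\ge M_1(t)/12$. Therefore
$$\frac{\mathbb EH_{1,1/12}}{\bar n}\ge\frac{mI(x/2)}{6x}\ge\frac{I(x/2)}{6I(x)}\to\infty,$$
and (O) fails. ∎

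## B Preliminaries: Properties of Greedy

Fix the arrival sequence. The *data* of item $i$ are $\rho_i$ and its infinite rating sequence. They are i.i.d. across items. Let $\sigma_{ij}$ be the score determined by the first $j$ ratings of item $i$, whether or not they are ever observed. We drop the index $i$ for a generic item.

Call $i$ a *$(k,x)$-anchor* if its first $k$ ratings are likes and $\sigma_{ij}\ge x$ for all $j\ge k$. Let $q(k,x)$ be the probability of this event, and put $q_k=q(k,s_k)$.

Let $A_{k,h}$ be the index of the $h$-th $(k,s_k)$-anchor. It is a stopping time for the sequence of item data, and $\mathbb EA_{k,h}=h/q_k$.

**Lemma 2 (No overtaking).** *The following statements hold for any score that satisfies (1).*

(a) *As long as item $a$ has no dislike, a user who has not received $a$ receives no item $b>a$.*

(b) *If $a\le M_k(t)$ and the first $k$ ratings of $a$ are likes, then $a$ has at least $k$ ratings after round $t$.*

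(c) *Let $\mathcal L$ be a set of $k$ users, and suppose that every other user makes at most $h$ requests by round $t$. Then, up to round $t$, users outside $\mathcal L$ receive only items of index at most $A_{k,h}$.*

**Proof.** (a) We use induction on the round. Suppose that the claim has held so far and that $a$ still has no dislike. Every recipient of an item $b>a$ is then a recipient of $a$. So $b$ has no more ratings than $a$, and by (1) its score is no larger. Ties favor $a$, so the claim holds in the current round.

(b) Suppose that $a$ has fewer than $k$ ratings. Then it has no dislike. There are $k$ users who have each received at least $a$ distinct items, and hence an item of index at least $a$. By (a), all of them have received $a$. This is a contradiction.

(c) Consider the first round, if any up to $t$, in which a user $u\notin\mathcal L$ receives an item $b>A_{k,h}$. Only members of $\mathcal L$ have rated $b$, so its score is at most $s_k$.

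User $u$ has previously received at most $h-1$ items. Hence some $(k,s_k)$-anchor $a<b$ is feasible for her. If $a$ has at least $k$ ratings, its score is at least $s_k$, and Greedy prefers it to $b$. Otherwise $a$ has no dislike, and (a) forbids $b$. ∎

Taking $\mathcal L=\emptyset$ in (c) shows that all opened items have index at most $A_{0,\bar n}$. By Wald's identity, for every non-negative function $f$ of the data of one item,
$$\mathbb E\sum_{i\text{ opened}}f(i)\le\frac{\bar n}{q_0}\,\mathbb Ef(1). \tag{3}$$

**Lemma 3.** *If $x\le s_k$ and $x<\rho^*$, then $q(k,x)>0$. In particular, $q_0>0$.*

**Proof.** The average score is at least $x$ exactly when $y-x(j+1)\ge0$. This holds after $k$ likes. Given $\rho>x$, the left side then evolves as a random walk with positive drift. Such a walk never falls below its starting value with positive probability.

For the posterior score, $s_K\to\rho^*$, so we can choose $K\ge k$ with $s_K>x$. The process $\rho^*-\sigma_j$ is a non-negative martingale. Given $K$ initial likes, Ville's inequality bounds the probability that it ever exceeds $\rho^*-x$. This gives
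$$q(k,x)\ge\mathbb E[\rho^K]\Big(1-\frac{\rho^*-s_K}{\rho^*-x}\Big)>0. \tag{4}$$
∎

In Model B′ we need quantitative versions of these facts. For $r\in\{0,1,2\}$ and $j\ge0$,
$$\mathbb E[\Delta^r(1-\Delta)^j]\asymp(j+1)^{-\beta-r},\qquad \mathbb Ee^{-j\Delta/4}\lesssim(j+1)^{-\beta}. \tag{5}$$
For the upper bounds, split the range of $\Delta$ into intervals of length $1/(j+1)$ and use $F(g)\lesssim g^\beta$. For the lower bound, restrict to $\eta g<\Delta\le g$ with $g=1/(2j+2)$. This event has probability $\gtrsim g^\beta$ when $\eta$ is a small enough constant.

Let $S_t$ be the score of the item that Greedy selects in round $t$, just before it is rated.

**Lemma 4.** *In Model B′:*

(a) $1-s_k\asymp1/(k+1)$.

(b) $q_k\gtrsim(k+1)^{-\beta}$.

(c) $\mathbb P(\sigma_j\ge s_k\text{ for some }j)\lesssim(k+1)^{-\beta}$.

(d) $R^G\lesssim\bar n+\sum_t\mathbb E(1-S_t)$.

**Proof for the posterior score.** Part (a) follows from (5).

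For (b), use (a) to choose $K\lesssim k+1$ with $1-s_K\le(1-s_k)/2$. Then apply (4) and (5).

For (c), stop at the first $j$ with $\sigma_j\ge s_k$. At that time, the event $\Delta\le2(1-s_k)$ has posterior probability at least $1/2$. So the probability of stopping is at most $2F(2(1-s_k))$.

Part (d) holds because $S_t$ is the conditional mean of $\rho_{i_t}$ given the past.

**Proof for the average score.** Let $f_j$ count the dislikes among the first $j$ ratings. Then $1-\sigma_j=(f_j+1)/(j+1)$, which gives (a).

For (b), condition on a value $\Delta\le1/(2k+2)$. The first $k$ ratings are likes with probability at least $1/2$. The item is then an anchor if, for every $r\ge1$, the proportion of dislikes among its next $r$ ratings is at most $1/(k+1)$. These proportions form a reverse martingale with mean $\Delta$. By Doob's inequality, the condition holds with probability at least $1/2$. Thus $q_k\ge F(1/(2k+2))/4$.

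For (c) and (d), we use that, given $\Delta$,
$$Y_j=2^{-f_j}(1-\Delta/2)^{-j}\ \ge\ e^{j\Delta/2-f_j}$$
is a martingale of mean one. If $\sigma_j\ge s_k$, then $j\ge k$ and $f_j\le j/(k+1)$. When $\Delta\ge4/(k+1)$, this forces $Y_j\ge e^{k\Delta/4}$. Ville's inequality bounds the probability in (c) by $F(4/(k+1))+\mathbb Ee^{-k\Delta/4}$, and (5) finishes the proof of (c).

Finally, $\Delta>4(1-\sigma_j)$ implies $f_j\le j\Delta/4$. By Markov's inequality for $Y_j$, this has conditional probability at most $e^{-j\Delta/4}$. Such ratings cost each item at most $\sum_{j\ge0}\Delta e^{-j\Delta/4}\le5$ in expectation. Every other round costs at most $4(1-S_t)$. Now (3) gives (d). ∎

## C Fundamental limits for Models A and B: Proof of Theorem 1

Every algorithm opens at least $M_1(T)$ items, and each opening costs $\mathbb E(\theta-\rho)_+$ in expectation. This proves the first claim, as in [2].

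For the second claim, the assumptions ensure that $s_i<\rho^*$ for all $i$. By Lemma 3, $q:=\min_{0\le i<k}q_i$ is positive. Let $\varepsilon\le\varepsilon_0:=cq/4$.

Call an item *good* if $\rho>\mu_{1-2\varepsilon}$, which has probability $2\varepsilon$. Recommending any other item costs at least $\delta:=\mu_{1-\varepsilon}-\mu_{1-2\varepsilon}$.

Fix a round $t$, and rank the users by $N_u(t)$. Let $r$ be the smaller of $k$ and the rank of $u_t$. Then $M_r(t)=\max\{\nu_t,M_k(t)\}=:h$. Apply Lemma 2(c) with $\mathcal L$ equal to the top $r-1$ users. Every item received by $u_t$ up to round $t$ has index at most $A:=A_{r-1,h}$, and $\mathbb EA\le h/q$.

**Rounds with $\nu_t\ge cM_k(t)$.** Let $H'$ be the number of these rounds. For each user who has such a round, let $t$ be her last one. She accounts for at most $\nu_t$ of these rounds, and $h\le\nu_t/c$.

By Wald's identity, the expected number of good items among the first $A$ is at most $2\varepsilon\nu_t/(cq)\le\nu_t/2$. Her first $\nu_t$ items are distinct, so her expected regret is at least $\delta\nu_t/2$. Summing over users gives $R^G\ge\delta H'/2$.

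**Other rounds.** Let $H''$ be the sum of $e^{-cM_k(t)}$ over the remaining rounds. In each of them, $h=M_k(t)$.

List in order the items that are good or are $(r-1,s_{r-1})$-anchors. Each listed item is good with probability at most $2\varepsilon/q\le c/2$, independently of the others. With probability at least $(1-c/2)^h\ge e^{-ch}$, none of the first $h$ listed items is good. In that case no item of index at most $A$ is good, and round $t$ costs at least $\delta$. Hence $R^G\ge\delta H''$.

Combining the two bounds, $H_{k,c}\le2H'+H''\le5R^G/\delta$. ∎

## D Fundamental limits for Model B′: Proof of Theorem 2

**Lemma 5.** *Suppose that a user receives $N$ distinct items, all of index at most a random variable $A$ with $\mathbb EA\le a$. Then her expected regret is $\gtrsim N(N/a)^{1/\beta}$.*

**Proof.** We have $A\le2a$ with probability at least $1/2$. Let $g=\eta(N/a)^{1/\beta}$ for a small constant $\eta$. The probability that at least $N/2$ items of index at most $2a$ have gap at most $g$ is bounded by $4aF(g)/N\le1/4$. So with probability at least $1/4$, her regret is at least $gN/2$. ∎

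**Any algorithm.** We may assume that items are opened in order of index. Let $a$ be the expected number of opened items. The openings cost $a\,\mathbb E\Delta$. Lemma 5, summed over users, gives a second bound. Together,
$$R^\pi\gtrsim\max\Big\{a,\ a^{-1/\beta}\|\mathbf N\|_p^p\Big\}\ge\|\mathbf N\|_p .$$

**Greedy.** Fix ranks $i\le u$. By Lemma 2(c), user $u$ receives only items of index at most $A_{i-1,N_i}$. By Lemma 4(b), this index has mean $\lesssim i^\beta N_i$. Lemma 5 shows that her regret is $\gtrsim N_u\,i^{-1}(N_u/N_i)^{1/\beta}$. Maximizing over $i$ and summing over $u$ gives $R^G\gtrsim\Gamma(\mathbf N)$. ∎

## E Clustered users: Proof of Proposition 1

The two user clusters make fractions $3/4$ and $1/4$ of the requests. Items have three types, with probabilities $1/2$, $1/4$ and $1/4$. Their success rates for the two user clusters are $(1,3/5)$, $(0,1)$ and $(0,0)$. The target is 1 for both clusters.

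With within-cluster scores, each cluster faces an instance of Model A. The first claim follows from Theorem 3 and Lemma 1(ii), since $w_1\asymp m^{\gamma-1}$.

Now let posterior means use all ratings, and let $w$ be the arrival rate of the most active user in cluster 2. The most active user in cluster 1 has rate $3w$. An unopened item is always available to her, so she likes each of her items with conditional probability at least $1/2$. Almost surely, she has liked at least $(3/2-o(1))wt$ items by round $t$. These items are then known to be of the first type.

Hence, after some finite time, every user in cluster 2 always has a feasible item with posterior mean $3/5$. Consider an item that cluster 2 has not yet rated. Either it is known to be of the first type, or its posterior mean for cluster 2 is $11/20$ or $1/2$.

So cluster 2 receives only finitely many items of the second type. It loses at least $2/5$ on all but finitely many requests. Fatou's lemma gives $\liminf R/T\ge1/10$. ∎

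## F Performance guarantees in Models A and B: Proof of Theorem 3

Let $\theta^-$ be the second largest point of the support in Model A, and let $\theta^-=\theta$ in Model B. In both cases $\theta^-<\rho^*$, and only items with $\rho\le\theta^-$ generate regret. Fix $\theta^-<z<x'<x<\rho^*$. Choose $k\ge1$ with $s_k\ge x$, and set $q=q(k,x)>0$ and $c=q/8$.

**Rounds with $S_t\ge x$.** We claim that, for some $\eta>0$,
$$\mathbb P(\rho\le\theta^-,\ \sigma_j\ge x)\lesssim e^{-\eta j}. \tag{6}$$
Let $y_j$ count the likes among the first $j$ ratings. Hoeffding's inequality gives such a bound for the event $\{\rho\le\theta^-,\ y_j\ge zj\}$. This proves (6) for the average score.

For the posterior score, $\sigma_j\ge x$ implies that $\{\rho\ge x'\}$ has posterior probability at least $x-x'$. Therefore
$$\mathbb P(\sigma_j\ge x,\ y_j<zj)\le\frac{\mathbb P(\rho\ge x',\ y_j<zj)}{x-x'},$$
and Hoeffding's inequality applies again.

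Apply (3) to the function that counts the indices $j$ for which the event in (6) occurs. The regret from rounds with $S_t\ge x$ is then $\lesssim\bar n\le H_{k,c}$.

**Rounds with $S_t<x$.** Suppose that $\nu_t<cM$, where $M=M_k(t)$. Then $M_k(t-1)=M$. By Lemma 2(b), every $(k,x)$-anchor among the first $M$ items has at least $k$ ratings at the start of round $t$. Its score is therefore at least $x$.

The number of these anchors is binomial with parameters $M$ and $q$. It is at least $qM/2\ge\nu_t$, except with probability $e^{-qM/8}=e^{-cM}$. The current user has received only $\nu_t-1$ items, so one of the anchors is then feasible and $S_t\ge x$. Thus, in every round,
$$\mathbb P(S_t<x)\le\mathbf 1\{\nu_t\ge cM_k(t)\}+e^{-cM_k(t)}.$$
These rounds cost at most $H_{k,c}$ in total, which proves the bound on $R^G$.

**The optimal regret.** Run Greedy with the score $\mathbf 1\{y\ge xj\}$. This is a sequential test that discards an item once its empirical success rate falls below $x$. The score satisfies (1), and $q_0>0$ by the random walk argument of Lemma 3. Every recommended item has $y\ge xj$. Hoeffding's inequality and (3) give a regret $\lesssim\bar n$. ∎

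## G Performance guarantees in Model B′: Proofs of Theorem 4 and Corollary 2

### G.1 Regret of LR

The regret equals the expected number of dislikes. Since $n\ge N_1$, a feasible item always exists. Step (a) produces at most $n$ dislikes in total.

Let $\ell_i$ be the number of likes before the first dislike in the rating sequence of item $i$. All decisions of LR are functions of $\ell_1,\dots,\ell_n$. Given these numbers, a rating of item $i$ in step (b) is a dislike with probability
$$\mathbb E[\Delta_i\mid\ell_i]=\frac{\mathbb E[\Delta^2(1-\Delta)^{\ell}]}{\mathbb E[\Delta(1-\Delta)^{\ell}]}\bigg|_{\ell=\ell_i}\lesssim\frac1{\ell_i+1},$$
by (5). In step (b) all feasible items have revealed their $\ell_i$, and only $\nu_t-1$ items are infeasible. So $\ell_{i_t}$ is at least the $\nu_t$-th largest of $\ell_1,\dots,\ell_n$.

By (5), $\mathbb P(1/(\ell_i+1)\le g)\gtrsim g^\beta$ on $(0,1]$. We can therefore construct independent uniform variables $U_i$ with $1/(\ell_i+1)\lesssim U_i^{1/\beta}$. The $\nu$-th smallest of $U_1,\dots,U_n$ has a Beta$(\nu,n+1-\nu)$ law, and its moment of order $1/\beta$ is $\lesssim(\nu/n)^{1/\beta}$. Hence
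$$R^{\mathrm{LR}}\lesssim n+\sum_uN_u(N_u/n)^{1/\beta}\lesssim\|\mathbf N\|_p .$$

### G.2 Regret of Greedy

By Lemma 4(d), it suffices to show that a $(D,J)$-ladder before round $t$ implies
$$\mathbb E(1-S_t)\lesssim1/J+(\nu_t/D)^{1/\beta}. \tag{7}$$
Let $a^*=\lfloor\eta D\rfloor$ for a small constant $\eta>0$. We may assume $\eta D\ge1$, since otherwise (7) is trivial. Below, $j$ and $K$ are powers of two with $j\le K\le J$, and $\eta_1,\eta_2,\eta_3$ are small positive constants.

Let $V_j$ count the items of index at most $a^*$ whose score sequence ever reaches $s_{\lfloor j/2\rfloor}$. By Lemma 4(c), $V_j$ is binomial with mean at most $Dj^{-\beta}/2$, provided that $\eta$ is small enough.

**Claim.** *Suppose that $V_j<Dj^{-\beta}$ for all $j\le K$. Let $a\le a^*$ be an item whose first $K$ ratings are likes. Then, for each $j\le K$, item $a$ has at least $j$ ratings at the end of $I_j$.*

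We use induction on $j$. At the start of $I_j$, item $a$ has at least $\lfloor j/2\rfloor$ ratings. Suppose that it has fewer than $j$ at the end. Then throughout $I_j$ it has no dislike, and its score is at least $s_{\lfloor j/2\rfloor}$.

One of the $j$ users provided by the ladder has still not received $a$. By Lemma 2(a), all her items have index below $a$. Since $a$ was feasible for her, each item she received during $I_j$ had score at least $s_{\lfloor j/2\rfloor}$. She received at least $Dj^{-\beta}$ distinct items in this interval, so $V_j\ge Dj^{-\beta}$. This contradiction proves the claim.

**Supply of anchors.** Under the hypothesis of the claim, every $(K,s_K)$-anchor of index at most $a^*$ has score at least $s_K$ in round $t$. By Lemma 4(b), the number of such anchors is binomial with mean at least $2\eta_1DK^{-\beta}$. If this number is at least $\nu_t$, then $S_t\ge s_K$.

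So whenever $\nu_t\le\eta_1DK^{-\beta}$, Chernoff's bound gives
$$\mathbb P(S_t<s_K)\le e^{-\eta_2DK^{-\beta}}+\sum_{j\le K}e^{-\eta_2Dj^{-\beta}}\lesssim e^{-\eta_2DK^{-\beta}}.$$

Let $K_0$ be the largest power of two that is at most $\min\{J,(\eta_1D/\nu_t)^{1/\beta}\}$. If there is none, (7) is trivial. Otherwise $D\gtrsim K_0^\beta$, and Lemma 4(a) gives
$$\mathbb E(1-S_t)\lesssim\frac1{K_0}+\sum_{K\le K_0}\frac1K\,e^{-\eta_3(K_0/K)^\beta}\lesssim\frac1{K_0}.$$
This proves (7), and with it Theorem 4. ∎

### G.3 Proof of Corollary 2

**Persistent users.** We have $\mathbf N/T\to w$ almost surely. Theorems 2 and 4 give the order of $R^*$ and the lower bound on $R^G$.

For the upper bound, fix a user $u$, and let $J$ be the largest power of two with $J\le u$. Put $\Lambda_u=\sum_{j\le J}1/(j^\beta w_j)$, where the sum is over powers of two. Divide the rounds before $t$ into intervals $I_j$ with lengths proportional to $1/(j^\beta w_j)$.

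As $t\to\infty$, with probability tending to one, each of the users $1,\dots,j$ makes at least $tj^{-\beta}/(2\Lambda_u)$ requests in $I_j$, and $N_u(t)\le2w_ut$. This is a ladder with $D=t/(2\Lambda_u)$. Theorem 4 yields
$$\limsup_T\frac{R^G}{T}\lesssim\sum_uw_u\Big(\frac1u+(w_u\Lambda_u)^{1/\beta}\Big). \tag{8}$$
The term $u=1$ absorbs $\bar n/T\to w_1$. The sum $\Lambda_u$ has at most $1+\log_2m$ terms, and $1/u$ is the term $i=u$ in the maximum defining $\Gamma$. This proves (i).

**Zipf arrivals.** Let $Z_m=\sum_{u\le m}u^{-\gamma p}$, so that $\|w\|_p=w_1Z_m^{1/p}$. Taking $i=1$ in the definition of $\Gamma$ gives $\Gamma(w)\ge w_1Z_m$.

If $\gamma<\beta$, then $w_u\Lambda_u\lesssim u^{-\gamma}$, and (8) is $\lesssim w_1Z_m$. If $\gamma\ge\beta$, then $w_u\Lambda_u\lesssim u^{-\beta}\log(2u)$, and (8) is $\lesssim w_1\le w_1Z_m$. In both cases $R^G/R^*\asymp Z_m^{1-1/p}$, which is (ii).

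**Pareto sessions.** Here $\bar n\asymp m^\gamma$. We have $\|\mathbf N\|_p\ge\max\{N_1,m^{1/p}\}$ and $\Gamma(\mathbf N)\ge\max\{N_1,mN_1^{-1/\beta}\}$. Theorem 2 and Jensen's inequality give both lower bounds.

If $\gamma p<1$, then $\mathbb EN^p<\infty$, and Theorem 4 gives $R^*\lesssim m^{1/p}$. Since $R^*\le R^G$, it remains to bound $R^G$ from above.

Set $b=\beta$ if $\gamma<\beta$. Otherwise, fix $b\in(\gamma,\gamma/(1-\gamma))$. In both cases $b\ge\beta$ and $\kappa:=b/\gamma>1$.

Fix a session $u$. To each power of two $j\le c_0u^{1/\kappa}$, assign a block of $\lfloor c_1uj^{1-\kappa}\rfloor$ consecutive earlier sessions, in increasing order of $j$. Choose $c_1$ small enough that the blocks fit before session $u$. Then choose $c_0$ small enough that block $j$ has at least $j$ sessions.

For $0<z\le1$, say that block $j$ *succeeds* if at least $j$ of its sessions have length at least $zu^\gamma j^{-b}$. Success is certain if this threshold is at most 1. Otherwise, the number of such sessions is binomial with mean $\gtrsim jz^{-1/\gamma}$. By Chernoff's bound, for small $z$ all blocks succeed except with probability $O(\exp(-\eta z^{-1/\gamma}))$, for a constant $\eta>0$.

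Let $Z$ be the largest $z\in\{1,1/2,1/4,\dots\}$ for which all blocks succeed. Then $\mathbb EZ^{-1/b}\lesssim1$, and $Z$ is independent of the length of session $u$.

Consider the $\nu$-th request of session $u$. Let $J$ be the largest power of two that is at most $c_0(Zu^\gamma/\nu)^{1/b}$. Since $b\ge\beta$, the blocks up to $J$ form a ladder with $D=Zu^\gamma J^{\beta-b}$, and $(\nu/D)^{1/\beta}\lesssim1/J$. Hence
$$g_t\lesssim\min\{1,(\nu/(Zu^\gamma))^{1/b}\}.$$
This bound is trivially true when no such $J$ exists. Theorem 4 now gives
$$R^G\lesssim m^\gamma+\sum_{u\le m}\mathbb E\Big[N\min\{1,(N/u^\gamma)^{1/b}\}\Big].$$

If $\gamma p<1$, then $b=\beta$, and the summand is at most $u^{-\gamma/\beta}\,\mathbb EN^p$. The total is $\lesssim m^{1-\gamma/\beta}$.

If $\gamma p>1$, then $1+1/b>1/\gamma$ by the choice of $b$. Integrating the tail of $N$ bounds the summand by $O(u^{\gamma-1})$. The total is $\lesssim m^\gamma$. This proves (iii). ∎
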